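# The excited levels of the ℓ_p Grothendieck problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2<p<\infty$ and let $A$ be a symmetric $n\times n$ matrix. The maximum of $\langle Ax,x\rangle$ on the unit ball $B_p^n$ of $\ell_p^n$ is the $\ell_p$ analogue of the top eigenvalue of $A$. We study the analogues of the other eigenvalues, namely the numbers

$$\mathrm{Opt}_{p,k}(A):=\sup\Big\{\min_{\theta\in S^{k-1}}\langle Af(\theta),f(\theta)\rangle:\ f:S^{k-1}\to B_p^n\ \text{is odd and continuous}\Big\}.$$

We prove a Grothendieck-type inequality for all of them: up to a factor $p-1$, the number $\mathrm{Opt}_{p,k}(A)$ is the least $\ell_{p/(p-2)}$ norm of a nonnegative diagonal matrix $D$ such that $A-D$ has fewer than $k$ positive eigenvalues. The constant $p-1$ is optimal as $k\to\infty$, although for $k=1$ the constant $\gamma_p^2\approx p/e$ suffices. Here $\gamma_p$ is the $L_p$ norm of a standard Gaussian.

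For fixed $p$, $k$ and $\varepsilon>0$ we approximate $\mathrm{Opt}_{p,k}(A)$ in polynomial time within a factor $\min\{\gamma_p^2+k-1,\,p-1\}+\varepsilon$, and we show that any constant factor below $\gamma_p^2$ is NP-hard. Thus, if $P\ne NP$, the hardness threshold of each fixed level is $\frac pe(1+o(1))$ as $p\to\infty$.

## 1 Introduction

The $\ell_p$ Grothendieck problem asks for the value of

$$\mathrm{Opt}_p(A):=\max\{\langle Ax,x\rangle:\ x\in B_p^n\},$$

where $A$ is a symmetric matrix with zero diagonal. Kindler, Naor and Schechtman [12] studied it as a deformation of the top eigenvalue problem, and as the ground state problem of a spin glass in a hard-wall well. They showed that under the unique games conjecture its hardness threshold is $\frac pe(1+o(1))$. For each fixed $p>2$ the threshold is now known exactly. The factor $\gamma_p^2$ is achievable [8, 15], and beating it is NP-hard [8]; see [11, Section 5]. Maximization over other convex bodies is treated in [3].

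When $p=2$, the top eigenvalue is only the first term of a spectrum, all of which can be computed. In this paper we ask what becomes of the rest of the spectrum when $p>2$. Call an odd continuous map defined on $S^{k-1}$ a *$k$-family*, and for $1\le k\le n$ set

$$\mathrm{Opt}_{p,k}(A):=\sup\Big\{\min_{\theta\in S^{k-1}}\langle Af(\theta),f(\theta)\rangle:\ f\ \text{is a $k$-family in}\ B_p^n\Big\}.\tag{1}$$

These numbers are nonnegative and nonincreasing in $k$, and $\mathrm{Opt}_{p,1}=\mathrm{Opt}_p$. For $p=2$, (1) is the positive part of the $k$'th largest eigenvalue.

Formula (1) is one of the standard min-max definitions of nonlinear eigenvalues [5]. We refer to [19] for their uses and for the difficulty of computing them. A $k$-family need not have a short description, so it is not even clear that a lower bound on (1) has a short proof. We are not aware of earlier work on the approximability of (1) for $k\ge2$.

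### 1.1 Our results

Throughout, $2<p<\infty$, and $q:=p/(p-2)$ is the exponent conjugate to $p/2$. Let $n_+(B)$ denote the number of positive eigenvalues of $B$, and let $D_d$ be the diagonal matrix with diagonal $d$. Define

$$\mathrm{Diag}_{p,k}(A):=\min\{\|d\|_q:\ d\in[0,\infty)^n\ \wedge\ n_+(A-D_d)<k\}.\tag{2}$$

For $k=1$ this is the dual of the convex program of [12]. For $k\ge2$ it is not convex.

**Theorem 1.1.** *For every symmetric $n\times n$ matrix $A$ and every $k\le n$,*

$$\mathrm{Opt}_{p,k}(A)\le\mathrm{Diag}_{p,k}(A)\le\min\{\gamma_p^2+k-1,\ p-1\}\cdot\mathrm{Opt}_{p,k}(A).\tag{3}$$

*Conversely, for every $\varepsilon>0$ and every $k\ge k_0(p,\varepsilon)$ there is a symmetric matrix $A$ with zero diagonal for which $\mathrm{Diag}_{p,k}(A)>(p-1-\varepsilon)\,\mathrm{Opt}_{p,k}(A)$.*

Recall that $\gamma_p^2<p-1$ and $\gamma_p^2=\frac pe+O(1)$. So the ground state is governed by the Gaussian type 2 constant $\gamma_p$ of $L_p$, while the spectrum as a whole is governed by its smoothness constant $\sqrt{p-1}$.

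**Theorem 1.2.** *Fix $p>2$, $k\in\mathbb N$ and $\varepsilon>0$. There is a deterministic polynomial time algorithm which approximates $\mathrm{Opt}_{p,k}(A)$ within a factor $\min\{\gamma_p^2+k-1,\,p-1\}+\varepsilon$. Approximation within a constant factor smaller than $\gamma_p^2$ is NP-hard, even for matrices with zero diagonal.*

Hence, if $P\neq NP$, the threshold of the $k$'th level is $\frac pe+O(k)$, and it never exceeds $p-1$. We do not determine its exact value when $p$ and $k\ge2$ are both fixed. If the index is allowed to move, however, the entire spectrum can be treated, and the constant $\gamma_p^2$ reappears.

**Theorem 1.3.** *Fix $p>2$ and $\varepsilon>0$. There is a polynomial time algorithm which, given $A$ and $k\le l\le n$, finds a number $V$ with*

$$\mathrm{Opt}_{p,l}(A)\le V\le c\cdot\mathrm{Opt}_{p,k}(A),\tag{4}$$

*where $c=(1+\varepsilon)\frac{l}{l-k+1}\gamma_p^2$. For any fixed $k\le l$ and $1\le c<\gamma_p^2$, finding a number that satisfies (4) is NP-hard, even for matrices with zero diagonal.*

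For $p=4$, under the exponential time hypothesis, no constant factor is achievable when $l=k$ is part of the input (Remark 5.4).

**Other definitions of the levels.** One may replace $k$-families by symmetric sets of Krasnoselskii genus at least $k$. Such sets meet every subspace of codimension $k-1$, so the positive parts of the resulting values lie between (1) and (2). Inequality (3) and Theorems 1.2 and 1.3 therefore hold for them too, with the same proofs. We claim the optimality of $p-1$ only for (1).

**Linear and nonlinear approximation.** Theorem 1.1 shows that for operators from $\ell_p^n$ to Hilbert space, the linear widths and the continuous nonlinear widths of [4] are equivalent, with no shift of the index.

**Corollary 1.4.** *Let $T:\mathbb R^n\to\ell_2$ be linear, and let $\phi:B_p^n\to\mathbb R^m$ be continuous. Suppose that some map $\psi$ satisfies $\|Tx-\psi(\phi(x))\|_2\le\delta$ on $B_p^n$. Then $\|T-T'\|_{p\to2}\le\sqrt{p-1}\,\delta$ for some linear $T'$ of rank at most $m$.*

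### 1.2 The relation to energy barriers

In the spin glass interpretation, $-\langle Ax,x\rangle$ is the energy of the configuration $x$. Then $-\mathrm{Opt}_{p,2}(A)$ is the least energy above which some configuration can be deformed continuously into its reverse $-x$. The later levels are the energies at which the accessible region begins to carry symmetric spheres of higher dimension.

Theorem 1.1 says that, up to a factor $p-1$, each of these barriers is already produced by a suitable ellipsoidal well containing $B_p^n$. Theorem 1.2 says that for large $p$, the first few barriers can be estimated essentially as well as the ground state energy.

### 1.3 About the techniques

Nesterov [16] treated the case $k=1$ by applying the second order conditions at a maximizer. We obtain the constant $p-1$ by replacing those conditions with a bound on the Morse index at a min-max level. Such bounds are classical [1, 14], and Bahri and Lions [1] combined them with eigenvalue counting to estimate critical values. A comparison of min-max energies with optimized eigenvalues also appears in conformal geometry [10].

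The constant $\gamma_p^2$ comes from a new convex program. The objective in [12] is the trace of the matrix $\sum_{i,j}a_{ij}\,v_i\otimes v_j$. We instead sum the positive eigenvalues of this matrix after discarding the $k-1$ largest. (Sums of eigenvalues are used to relax reweighted eigenvalues of graphs in [13].)

Rounding must now produce a whole sphere of good points, which sampling a Gaussian vector does not provide. We convolve the Lagrangian with the Gaussian measure and apply Morse theory to the result. The conclusion is in the spirit of Gromov's waist inequality [6]. To compute (2) for fixed $k$, we use this program inside a branching version of the $p$-norm perceptron [20].

The examples showing that $p-1$ is optimal live in a Wiener chaos of high odd degree $r$. Rotations of an almost extremal polynomial form a large odd sphere. In contrast, any fixed weight acts on the chaos no more strongly than it can act in degree $r-1$, outside a subspace of bounded dimension. This last fact is a quantitative analogue of the HVZ theorem on the essential spectrum of many-body Hamiltonians, and its proof borrows the idea of a cluster expansion [18, Section XIII.5].

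## 2 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. For a symmetric matrix $B$, let $\lambda_1^+(B)\ge\lambda_2^+(B)\ge\cdots$ be its positive eigenvalues followed by zeros, and put

$$\Lambda_k(B):=\sum_{i\ge k}\lambda_i^+(B).$$

The vector of diagonal entries of $B$ is denoted $\mathrm{dg}(B)$. Let

$$\mathcal K:=\{\Sigma\in M_n(\mathbb R):\ \Sigma\succeq0\ \wedge\ \|\mathrm{dg}(\Sigma)\|_{p/2}\le1\}.$$

A matrix $X$ with rows $v_1,\dots,v_n$ is *feasible* if $XX^T\in\mathcal K$, that is, if $\sum_i|v_i|^p\le1$. In that case

$$\|Xy\|_p\le|y|\quad\text{for all }y,\qquad\text{and}\qquad \mathbb E\|Xg\|_p^2\le\Big(\sum_i\mathbb E|\langle v_i,g\rangle|^p\Big)^{2/p}\le\gamma_p^2.\tag{5}$$

The nonzero eigenvalues of $X^TAX$ are those of $\Sigma^{1/2}A\Sigma^{1/2}$, where $\Sigma=XX^T$. Hence $\lambda_i^+(X^TAX)$ is a continuous function of $\Sigma$. Our convex program is

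$$\mathrm{Vec}_{p,k}(A):=\max\{\Lambda_k(X^TAX):\ X\text{ is feasible}\}.$$

**Lemma 2.1.** *If $B$ is a symmetric $2\times2$ block matrix with diagonal blocks $B_1,B_2$, then $\Lambda_k(B)\ge\Lambda_k(B_1)+\Lambda_k(B_2)$. Consequently $\Lambda_k(X^TAX)$ is a concave function of $XX^T$.*

*Proof.* We have

$$\Lambda_k(B)=\min\{\operatorname{tr}Z:\ Z\succeq0\ \wedge\ n_+(B-Z)<k\}.$$

Indeed, Weyl's inequality gives $\lambda^+_{k+i-1}(B)\le\lambda_i^+(Z)$ for each such $Z$, and the spectral decomposition of $B$ supplies a $Z$ with equality. The diagonal blocks of an admissible $Z$ are admissible for $B_1$ and $B_2$, which proves the first assertion. For the second, apply the first to $X=[\sqrt t\,X_1,\ \sqrt{1-t}\,X_2]$. □

**Lemma 2.2.** *We have $\mathrm{Opt}_{p,k}(A)\le\mathrm{Diag}_{p,k}(A)$ and $\lambda_k^+(A)\le\mathrm{Diag}_{p,k}(A)\le n\lambda_k^+(A)$.*

*Proof.* Let $d$ attain (2). On a subspace of codimension less than $k$ we have $\langle Ax,x\rangle\le\langle D_dx,x\rangle\le\|d\|_q\|x\|_p^2$. By the Borsuk–Ulam theorem every $k$-family meets this subspace, which gives the first inequality. Also $\lambda_k^+(A)\le\|d\|_\infty\le\|d\|_q$. Finally, the constant vector with entries $\lambda_k^+(A)$ is admissible in (2). □

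The next lemma is a version of the Morse index bound of Lazer and Solimini [14]. We prove it in the form that we need.

**Lemma 2.3.** *Let $\Psi:\mathbb R^N\to\mathbb R$ be even and $C^2$, with $|\nabla\Psi(x)|\to\infty$ as $|x|\to\infty$. Let $b>\Psi(0)$. Assume that $n_+(\nabla^2\Psi(x))\ge k$ at every critical point $x$ with $\Psi(0)\le\Psi(x)<b$. Then*

$$c:=\sup\Big\{\min_\theta\Psi(f(\theta)):\ f\text{ is a $k$-family in }\mathbb R^N\Big\}\ge b.$$

*Proof.* The origin is a critical point. A small sphere in a $k$-dimensional subspace on which $\nabla^2\Psi(0)$ is positive definite shows that $c>\Psi(0)$. Suppose that $c<b$, and choose $\delta>0$ with $\Psi(0)<c-5\delta$ and $c+5\delta<b$.

Smooth Morse functions are dense in the strong $C^2$ topology on the manifold $(\mathbb R^N\setminus\{0\})/\pm$; see [9, Chapters 2 and 6]. So there is an even smooth Morse function $\widetilde\Psi$ on $\mathbb R^N\setminus\{0\}$ which, together with its first two derivatives, is uniformly within $\eta<\delta$ of $\Psi$.

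The critical points of $\widetilde\Psi$ in $\{|\widetilde\Psi-c|\le3\delta\}$ lie in a fixed compact subset of $\mathbb R^N\setminus\{0\}$, so there are finitely many. As $\eta\to0$ they can accumulate only at critical points of $\Psi$ with $|\Psi-c|\le3\delta$. Hence, for small $\eta$, each of them has $n_+(\nabla^2\widetilde\Psi)\ge k$.

Take a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $(c-3\delta,c+3\delta)$ and equals $1$ on $[c-2\delta,c+2\delta]$. The vector field

$$\chi(\widetilde\Psi)\,\frac{\nabla\widetilde\Psi}{1+|\nabla\widetilde\Psi|^2}$$

is odd and bounded, and it vanishes near the origin. It therefore generates a complete odd flow $\varphi_t$.

Consider an orbit that starts in $\{\widetilde\Psi>c-2\delta\}$ and never enters $\{\widetilde\Psi>c+2\delta\}$. It spends finite time in $\{|\nabla\widetilde\Psi|\ge1\}$, so it is bounded. Its limit set is then a connected set of critical points, hence one of the finitely many points above. Thus the orbit lies in one of their stable manifolds, which are immersed submanifolds of dimension at most $N-k$.

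Choose a smooth $k$-family $f$ with $\widetilde\Psi\circ f>c-2\delta$. The map $(L,\theta)\mapsto f(\theta)+L\theta$, where $L$ ranges over $N\times k$ matrices, is a submersion. By transversality, and since $(k-1)+(N-k)<N$, the family $f+L$ misses these stable manifolds for almost every $L$. Fix a small such $L$.

The open sets $\{\theta:\widetilde\Psi(\varphi_t(f(\theta)+L\theta))>c+2\delta\}$ increase with $t$ and cover $S^{k-1}$, so one of them is the whole sphere. We have found a $k$-family on which $\Psi>c+\delta$, a contradiction. □

## 3 A Grothendieck inequality for the $k$'th level

In this section we prove the right-hand inequality in (3).

### 3.1 The constant $p-1$

We may assume that $t:=\mathrm{Diag}_{p,k}(A)/(p-1)$ is positive. Replace the hard wall by a soft one:

$$\Psi(x):=\tfrac12\langle Ax,x\rangle-\tfrac1p\|x\|_p^p.$$

Since $p>2$, this function is $C^2$ and $|\nabla\Psi|\to\infty$ at infinity. At a critical point $\langle Ax,x\rangle=\|x\|_p^p$, so that $\Psi(x)=\|x\|_p^p/(2q)$. The Hessian there is $A-D_d$ with $d_i=(p-1)|x_i|^{p-2}$, and

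$$\|d\|_q=(p-1)\big(2q\Psi(x)\big)^{1/q}.$$

If $\Psi(x)<b:=t^q/(2q)$, then $\|d\|_q<\mathrm{Diag}_{p,k}(A)$, and therefore $n_+(A-D_d)\ge k$. By Lemma 2.3, for every $0<s<t$ there is a $k$-family $f$ with $2q\,\Psi\circ f>s^q$.

If $\|u\|_p=1$ and $\rho>0$, then Young's inequality gives $2q\,\Psi(\rho u)\le\max\{\langle Au,u\rangle,0\}^q$. So the family $f/\|f\|_p$ shows that $\mathrm{Opt}_{p,k}(A)\ge s$. Letting $s\to t$, we get $\mathrm{Diag}_{p,k}(A)\le(p-1)\mathrm{Opt}_{p,k}(A)$. □

*Proof of Corollary 1.4.* We may assume that $k:=m+1\le n$. For every $k$-family $f$ in $B_p^n$, the Borsuk–Ulam theorem gives $\theta$ with $\phi(f(\theta))=\phi(-f(\theta))$. Then $\|Tf(\theta)\|_2\le\delta$. Hence $\mathrm{Opt}_{p,k}(T^*T)\le\delta^2$.

It follows that $T^*T\preceq D_d+P$, where $\|d\|_q\le(p-1)\delta^2$ and $P\succeq0$ has rank at most $m$. Thus $T=U_1D_d^{1/2}+U_2P^{1/2}$ for some Euclidean contractions $U_1,U_2$. Take $T'=U_2P^{1/2}$. □

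### 3.2 Gaussian rounding for spheres

**Theorem 3.1.** $\mathrm{Vec}_{p,k}(A)\le\gamma_p^2\cdot\mathrm{Opt}_{p,k}(A)$.

*Proof.* Let $X$ be a feasible $n\times N$ matrix with rows $v_i$. Put $B=X^TAX$, and assume that $\Lambda_k(B)>0$. Multiplying $X$ on the right by a spectral projection of $B$, we may assume that $B\succeq0$. Write $\kappa:=\sum_{i<k}\lambda_i^+(B)$, so that $\operatorname{tr}B=\kappa+\Lambda_k(B)$.

For $\eta>0$ define

$$\nu(y):=\Big(\sum_{i=1}^n\big(\langle v_i,y\rangle^2+\eta|y|^2\big)^{p/2}\Big)^{1/p}\ge\|Xy\|_p.$$

This is a norm, and it is smooth away from the origin. Let $t$ be a regular value of $\langle By,y\rangle/\nu(y)^2$ with $0<t<\Lambda_k(B)/\mathbb E\nu(g)^2$. Set

$$\Phi(y):=\langle By,y\rangle-t\nu(y)^2,\qquad\Psi(y):=\mathbb E\Phi(y+g)=\langle By,y\rangle+\operatorname{tr}B-t\,\mathbb E\nu(y+g)^2.$$

By the choice of $t$ and the convexity of $\nu^2$,

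$$\Psi(0)>\kappa,\qquad\nabla^2\Psi\preceq2B,\qquad\Psi\le\Phi+\operatorname{tr}B.\tag{6}$$

We check the hypotheses of Lemma 2.3. Euler's identity reads $2\Phi(y)=\langle y,\nabla\Phi(y)\rangle$. If $\nabla\Phi(y)=0$ for some $y\ne0$, then $\Phi(y)=0$ as well, which would make $t$ a critical value. By homogeneity it follows that $|\nabla\Phi(y)|\to\infty$ at infinity. Since $\nabla\Phi$ is Lipschitz, $\nabla\Psi-\nabla\Phi$ is bounded. So $|\nabla\Psi(y)|\to\infty$ too.

Next, average Euler's identity at the point $y+g$ and integrate by parts. This gives

$$2\Psi(y)=\langle y,\nabla\Psi(y)\rangle+\Delta\Psi(y).$$

At a critical point with $\Psi(y)\ge\Psi(0)$ we therefore have $\Delta\Psi(y)>2\kappa$. A matrix which is at most $2B$ and has fewer than $k$ positive eigenvalues has trace at most $2\kappa$. Hence $n_+(\nabla^2\Psi(y))\ge k$.

Lemma 2.3, with $b=\operatorname{tr}B+1$, yields a $k$-family $f$ with $\Psi\circ f>\operatorname{tr}B$. By (6) we have $\Phi\circ f>0$, and so $\langle AXf,Xf\rangle>t\|Xf\|_p^2$ on the whole sphere. In particular $Xf$ does not vanish, and normalizing it gives $\mathrm{Opt}_{p,k}(A)\ge t$.

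By Sard's theorem we may let $t\to\Lambda_k(B)/\mathbb E\nu(g)^2$. Now let $\eta\to0$ and use (5). □

### 3.3 The constant $\gamma_p^2+k-1$

**Claim 3.2.** *If $F\subseteq\mathbb R^n$ is a subspace of codimension less than $k$, then some feasible $Y$ with columns in $F$ satisfies $\operatorname{tr}(Y^TAY)\ge\mathrm{Diag}_{p,k}(A)$.*

*Proof.* Let $v\ge0$ be the maximum of $\operatorname{tr}(A\Sigma)$ over all $\Sigma\in\mathcal K$ with range in $F$. By homogeneity, every $\Sigma\succeq0$ with range in $F$ and trace $1$ satisfies

$$\min\{\operatorname{tr}((A-D_d)\Sigma):\ d\ge0\ \wedge\ \|d\|_q\le v\}\le0.$$

By the minimax theorem, a single $d$ works for all such $\Sigma$. Then the form $A-D_d$ is nonpositive on $F$, so $\mathrm{Diag}_{p,k}(A)\le v$. □

**Lemma 3.3.** *There is a feasible $X$ such that $B=X^TAX$ satisfies*

$$(k-1)\lambda_k^+(B)+\Lambda_k(B)\ge\mathrm{Diag}_{p,k}(A).$$

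*Proof.* Write $V=\mathrm{Diag}_{p,k}(A)$, and fix a large integer $m$. We construct matrices $X_0,\dots,X_m$ and put $B_t=X_t^TAX_t$. Let $X_0$ be the zero $n\times k$ matrix. Given $X_t$, let $u_1,\dots,u_{k-1}$ be orthonormal eigenvectors for the $k-1$ largest eigenvalues of $B_t$. Apply Claim 3.2 to

$$F=\{AX_tu_1,\dots,AX_tu_{k-1}\}^\perp$$

to get $Y$, and set $X_{t+1}=[X_t,Y]$.

Let $\tau:=\lambda_k^+(B_m)+V$ and $G(B):=\sum_i\min\{\lambda_i^+(B),\tau\}$. We claim that $G(B_{t+1})\ge G(B_t)+V$ for every $t<m$.

By the choice of $F$, the vectors $(u_i,0)$ are eigenvectors of $B_{t+1}$, with unchanged eigenvalues. Let $C$ and $C'$ be the restrictions of $B_t$ and $B_{t+1}$ to the orthogonal complements of these eigenvectors. Then $G(B_{t+1})-G(B_t)=G(C')-G(C)$, and the diagonal blocks of $C'$ are $C$ and $Y^TAY$. By interlacing,

$$\lambda_i^+(C')\ge\lambda_i^+(C)\quad\text{for all }i,\qquad\text{and}\qquad\lambda_1^+(C)=\lambda_k^+(B_t)\le\tau-V.$$

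If $\lambda_1^+(C')\ge\tau$, then the first term of $G$ alone increases by at least $V$. Otherwise Lemma 2.1 gives $G(C')=\Lambda_1(C')\ge G(C)+\operatorname{tr}(Y^TAY)$. This proves the claim.

Summing over $t$, we get $mV\le G(B_m)\le(k-1)\tau+\Lambda_k(B_m)$. The matrix $X_m/\sqrt m$ is feasible, and it satisfies the required inequality with $V$ replaced by $(1-\frac{k-1}m)V$. Let $m\to\infty$ and use the compactness of $\mathcal K$. □

Take $X$ and $B$ as in Lemma 3.3. Theorem 3.1 gives $\Lambda_k(B)\le\gamma_p^2\mathrm{Opt}_{p,k}(A)$. If $\lambda_k^+(B)>0$, restrict $X$ to the unit sphere of the span of the top $k$ eigenvectors of $B$. By (5) this is a $k$-family in $B_p^n$, so $\lambda_k^+(B)\le\mathrm{Opt}_{p,k}(A)$. Hence

$$\mathrm{Diag}_{p,k}(A)\le(\gamma_p^2+k-1)\,\mathrm{Opt}_{p,k}(A),$$

which completes the proof of (3).

We record one more consequence. For $k\le l\le n$, apply Lemma 3.3 with $l$ in place of $k$. It gives $l\lambda_l^+(B)+\Lambda_{l+1}(B)\ge\mathrm{Diag}_{p,l}(A)$. Since $\Lambda_k(B)\ge(l-k+1)\lambda_l^+(B)+\Lambda_{l+1}(B)$, we obtain

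$$\mathrm{Vec}_{p,k}(A)\ge\frac{l-k+1}{l}\,\mathrm{Diag}_{p,l}(A).\tag{7}$$

## 4 Approximation algorithms and NP-hardness

Here $A$ is rational and $p$ is a fixed, efficiently computable number. As usual, real powers and spectral decompositions are computed to polynomially many bits, and the rounding errors are absorbed in $\varepsilon$.

### 4.1 The whole spectrum

By Lemma 2.1, $\mathrm{Vec}_{p,k}(A)$ is the maximum of an efficiently computable concave function on $\mathcal K$. The ellipsoid method [7] finds a feasible $X$ attaining it up to an additive error $\delta$, in time polynomial in the input size and in $\log(1/\delta)$.

If $n_+(A)<k$, then $\mathrm{Vec}_{p,k}(A)=0$. Otherwise (7) and Lemma 2.2 give $\mathrm{Vec}_{p,k}(A)\ge\lambda_k^+(A)/k$, which is at least $2^{-\mathrm{poly}}$ in the input size. So we can compute $\mathrm{Vec}_{p,k}(A)$ within a factor $1+\varepsilon$. By Lemma 2.2, (7) and Theorem 3.1,

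$$\frac{l-k+1}{l}\,\mathrm{Opt}_{p,l}(A)\le\mathrm{Vec}_{p,k}(A)\le\gamma_p^2\,\mathrm{Opt}_{p,k}(A).$$

This proves the first part of Theorem 1.3.

### 4.2 A fixed level

In view of (3), the first part of Theorem 1.2 follows from the next result.

**Theorem 4.1.** *For fixed $p$ and $k$ there is a PTAS for $\mathrm{Diag}_{p,k}(A)$.*

Call $d^*\ge0$ a *solution* if $\|d^*\|_q\le1$ and $n_+(A-D_{d^*})<k$. Given $0<\varepsilon<1$, we will either certify that $\mathrm{Diag}_{p,k}(A)\le1+\varepsilon$, or certify that there is no solution. By Lemma 2.2, doing so for $O(\varepsilon^{-1}\log n)$ multiples of $A$ proves the theorem. We use the parameters

$$\delta:=\frac{\varepsilon}{2k},\qquad\alpha:=\frac{\delta}{8k},\qquad\beta:=\frac{\alpha\delta}{4}.$$

**Lemma 4.2.** *Suppose that $d\ge0$, $\|d\|_q\le1$, that $X$ is feasible, and that $B:=X^T(A-D_d)X$ satisfies $\Lambda_k(B)\ge\delta$. Then one can compute a list of $O_{k,\varepsilon}(1)$ vectors $s\ge0$ with $\|s\|_{p/2}\le1$, such that every solution $d^*$ satisfies $\langle d^*-d,s\rangle\ge\beta/2$ for some $s$ in the list.*

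*Proof.* The list consists of vectors $s=\mathrm{dg}(XPX^T)$, where $P$ is an orthogonal projection. These satisfy $0\le s\le\mathrm{dg}(XX^T)$.

For a solution $d^*$, put $Z=X^TD_{d^*}X-X^TD_dX$. Both terms are positive semidefinite with trace at most $1$, so $Z$ has operator norm at most $1$. Moreover,

$$\langle d^*-d,s\rangle=\operatorname{tr}(PZ)\qquad\text{and}\qquad n_+(B-Z)<k.$$

Suppose first that $\lambda_k^+(B)\ge\beta$. The span of the top $k$ eigenvectors of $B$ contains a unit vector $y$ with $\langle Zy,y\rangle\ge\langle By,y\rangle\ge\beta$. So it suffices to list the rank one projections given by a $\beta/4$-net of the unit sphere of this span.

Suppose next that $\lambda_k^+(B)<\beta$. Let $E_1$ be the span of the eigenvectors of $B$ with eigenvalues in $(0,\beta)$. The trace of $B$ on $E_1$ is at least $\delta$. Let $E\subseteq E_1$ consist of the vectors orthogonal to all eigenvectors of $X^TD_dX$ with eigenvalue above $\alpha$, and let $P$ be the projection onto $E$. The codimension of $E$ in $E_1$ is at most $1/\alpha$, so

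$$\operatorname{tr}(PB)\ge\delta-\beta/\alpha=3\delta/4.$$

Since $B-Z\preceq B+X^TD_dX$, the compression of $B-Z$ to $E$ has all its eigenvalues at most $\beta+\alpha\le2\alpha$. Fewer than $k$ of them are positive, so $\operatorname{tr}(P(B-Z))\le2k\alpha=\delta/4$. Therefore $\operatorname{tr}(PZ)\ge\delta/2\ge\beta/2$, and this single projection suffices. □

*Proof of Theorem 4.1.* For a nonzero $\sigma\ge0$, let $d(\sigma)$ be its norming functional in $\ell_{p/2}$, namely $d(\sigma)_i=(\sigma_i/\|\sigma\|_{p/2})^{p/2-1}$. Then $\|d(\sigma)\|_q=1$. Since $\ell_{p/2}$ is uniformly smooth, there is $R=R(p,\beta)$ such that

$$\|\sigma+s\|_{p/2}\le\|\sigma\|_{p/2}+\langle d(\sigma),s\rangle+\beta/4\tag{8}$$

whenever $\|\sigma\|_{p/2}\ge R$ and $\|s\|_{p/2}\le1$.

We explore a tree of vectors, with root $Re_1$, down to depth $\lfloor4R/\beta\rfloor+1$. At a node $\sigma$, put $d=d(\sigma)$ and find $X$ attaining $\mathrm{Vec}_{p,k}(A-D_d)$ up to an additive error $\delta$.

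If the value of $X$ is below $\delta$, then (7) gives $\mathrm{Diag}_{p,k}(A-D_d)\le2k\delta=\varepsilon$. Hence $\mathrm{Diag}_{p,k}(A)\le1+\varepsilon$, and we stop. Otherwise the children of $\sigma$ are the vectors $\sigma+s$, where $s$ runs over the list of Lemma 4.2. All nodes have norm at least $R$, and the size of the tree does not depend on $n$.

Suppose that we never stop, and that a solution $d^*$ exists. The quantity $\|\sigma\|_{p/2}-\langle d^*,\sigma\rangle$ is nonnegative, and it is at most $R$ at the root. By (8) and Lemma 4.2, every internal node has a child at which it is smaller by at least $\beta/4$. This contradicts the choice of the depth. □

### 4.3 NP-hardness

Guruswami, Raghavendra, Saket and Wu [8] proved that for $p>2$ it is NP-hard to approximate $\mathrm{Opt}_p(A)$, on matrices with zero diagonal, within any constant factor smaller than $\gamma_p^2$. Given such a matrix $A$, let $\widetilde A$ be the direct sum of $M\ge l$ copies of it. By Hölder's inequality,

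$$\mathrm{Opt}_{p,k}(\widetilde A)\le\mathrm{Opt}_p(\widetilde A)\le M^{1/q}\,\mathrm{Opt}_p(A).$$

Choose $u_1,\dots,u_M\in\mathbb R^l$ such that any $l$ of them are linearly independent. By compactness we can scale them so that, for each $\theta\in S^{l-1}$, at most $l-1$ of the numbers $\langle u_a,\theta\rangle$ lie in $(-1,1)$. Let $y_a(\theta)$ be the point of $[-1,1]$ nearest to $\langle u_a,\theta\rangle$, and let $x$ attain $\mathrm{Opt}_p(A)$. The $l$-family $\theta\mapsto M^{-1/p}(y_a(\theta)x)_{a=1}^M$ shows that

$$\mathrm{Opt}_{p,l}(\widetilde A)\ge\Big(1-\frac{l-1}M\Big)M^{1/q}\,\mathrm{Opt}_p(A).$$

Thus a number satisfying (4) for $\widetilde A$ determines $\mathrm{Opt}_p(A)$ within a factor $c/(1-\frac{l-1}M)$. If $c<\gamma_p^2$, this factor is below $\gamma_p^2$ for a large constant $M$. This completes the proof of Theorem 1.3, and the case $l=k$ completes the proof of Theorem 1.2.

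## 5 Optimality of the constant $p-1$

It remains to prove the second part of Theorem 1.1. We first construct a positive definite example, and we remove its diagonal in Subsection 5.3.

### 5.1 Two lemmas on Wiener chaos

Let $\mathcal H_r^m$ be the $r$'th Wiener chaos on $\mathbb R^m$, that is, the span of the Hermite polynomials of total degree $r$. Norms of functions refer to the standard Gaussian measure. Put

$$C_r:=\sup\{\|h\|_p^2:\ m\in\mathbb N,\ h\in\mathcal H_r^m,\ \|h\|_2=1\},$$

so that $C_0=1$.

**Lemma 5.1.** *We have $C_{r-1}\le C_r\le(p-1)C_{r-1}$. Moreover, the supremum of $C_r/C_{r-1}$ over odd $r$ equals $p-1$.*

*Proof.* Multiplying by a new Gaussian variable gives $C_{r-1}\le C_r$. The second inequality is a familiar proof of hypercontractivity (compare [17, Section 2.7]). A function $h\in\mathcal H_r^m$ is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $r$. Also $\partial_ih\in\mathcal H_{r-1}^m$ and $\sum_i\|\partial_ih\|_2^2=r\|h\|_2^2$. Integration by parts and Hölder's inequality give

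$$r\,\mathbb E|h|^p=(p-1)\sum_i\mathbb E\big[|h|^{p-2}(\partial_ih)^2\big]\le(p-1)\|h\|_p^{p-2}\,C_{r-1}\,r\|h\|_2^2.$$

Suppose that the last assertion fails. Then $C_r=O(\rho^r)$ for some $\rho<p-1$. Fix $\rho'\in(\rho,p-1)$. The component of $e^{sx-s^2/2}$ in $\mathcal H_r^1$ has $L_2$ norm $s^r/\sqrt{r!}$. By the triangle and Cauchy–Schwarz inequalities,

$$e^{(p-1)s^2/2}=\big\|e^{sx-s^2/2}\big\|_p\le\sum_r\frac{\sqrt{C_r}\,s^r}{\sqrt{r!}}\le\Big(\sum_r\frac{C_r}{(\rho')^r}\Big)^{1/2}e^{\rho's^2/2}.$$

This is false for large $s$. □

The essential feature of the next lemma is that $j$ does not depend on $m$.

**Lemma 5.2.** *For every $r\ge1$ and $\varepsilon>0$ there is $j=j(p,r,\varepsilon)$ with the following property. For every $m$ and every function $w\ge0$ on $\mathbb R^m$ with $\|w\|_q\le1$, the inequality*

$$\mathbb E[wh^2]\le(1+\varepsilon)C_{r-1}\|h\|_2^2$$

*holds on a subspace of $\mathcal H_r^m$ of codimension less than $j$.*

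*Proof.* Let $H=\mathbb R^m$, and let $I_s:H^{\otimes s}\to\mathcal H_s^m$ be symmetrization followed by the multiple Wiener integral. Then $\|I_s(a)\|_2^2\le s!|a|^2$, with equality for symmetric $a$. Define an operator $V_s$ on $H^{\otimes s}$ by

$$\langle V_sa,b\rangle:=\frac1{s!}\,\mathbb E[w\,I_{2s}(a\otimes b)].$$

It is self-adjoint and commutes with permutations of the factors. By Hölder's inequality and Lemma 5.1, every $z\in H^{\otimes2s}$ satisfies

$$|\mathbb E[wI_{2s}(z)]|\le\|I_{2s}(z)\|_p\le(p-1)^s\sqrt{(2s)!}\,|z|.$$

This bounds the Hilbert–Schmidt norm:

$$\|V_s\|_{HS}\le(2p-2)^s.\tag{9}$$

For $J\subseteq[r]=\{1,\dots,r\}$, let $V_J$ be the operator on $H^{\otimes r}$ that acts as $V_{|J|}$ on the factors in $J$ and as the identity on the others. Put $S_J:=\sum_{J'\subseteq J}V_{J'}$.

For symmetric $a\in H^{\otimes r}$, the product formula [17, Theorem 2.7.10] states that

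$$I_r(a)^2=\sum_{s=0}^r(r-s)!\binom rs^2I_{2s}(a\otimes_{r-s}a),$$

where $\otimes_{r-s}$ denotes contraction over $r-s$ indices. Multiplying by $w$ and integrating, we get

$$\frac1{r!}\,\mathbb E[wI_r(a)^2]=\langle S_{[r]}a,a\rangle.\tag{10}$$

The operator $S_J$ preserves the space of tensors that are symmetric in the factors in $J$. Identity (10) in degree $|J|$, together with Hölder's inequality, shows that on this space

$$0\preceq S_J\preceq C_{|J|}\,\mathrm{Id}.\tag{11}$$

Choose an integer $L$ with $2^{r/L}\le1+\varepsilon$. By inclusion–exclusion,

$$U:=\sum_{J\subseteq[r]}(-1)^{r-|J|}S_J^L=\sum_{J_1\cup\dots\cup J_L=[r]}V_{J_1}\cdots V_{J_L}.$$

Suppose that $P$ acts on the factors in $J$, and $P'$ on the factors in $J'$. The kernel of $PP'$, as an operator on the factors in $J\cup J'$, is a contraction of the kernels of $P$ and $P'$. By Cauchy–Schwarz, $\|PP'\|_{HS}\le\|P\|_{HS}\|P'\|_{HS}$, where each norm is taken on the factors on which the operator acts. Every term of $U$ involves all $r$ factors, so (9) gives

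$$\|U\|_{HS}\le\Big(\sum_{J\subseteq[r]}(2p-2)^{|J|}\Big)^L=(2p-1)^{rL}.$$

Fix an integer $j>(2p-1)^{2rL}$. The self-adjoint operator $U$ has fewer than $j$ eigenvalues above $1$. Let $a$ be a symmetric unit tensor orthogonal to the corresponding eigenvectors. By Jensen's inequality and (11),

$$\langle S_{[r]}a,a\rangle^L\le\langle S_{[r]}^La,a\rangle\le\langle Ua,a\rangle+\sum_{J\ne[r]}C_{|J|}^L\le2^rC_{r-1}^L.$$

In view of (10), the lemma follows. □

### 5.2 The construction

Fix a small $\varepsilon>0$. By Lemma 5.1 there are an odd $r$ and $h\in\mathcal H_r^{m_0}$ with $\|h\|_2=1$ and

$$\|h\|_p^2>\Gamma:=(p-1-\varepsilon)C_{r-1}.$$

Take $j$ from Lemma 5.2, and let $m=jm_0$. For $\xi\in S^{j-1}$ define

$$h_\xi(x^{(1)},\dots,x^{(j)}):=h\Big(\sum_{i=1}^j\xi_ix^{(i)}\Big),\qquad x^{(i)}\in\mathbb R^{m_0}.$$

Each $h_\xi$ belongs to $\mathcal H_r^m$ and has the same distribution as $h$. Since $r$ is odd, $\xi\mapsto h_\xi$ is a $j$-family.

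**The matrix.** Partition $\mathbb R^m$ into $n_0$ cells of equal Gaussian measure, using products of dyadic quantile intervals. Let $\Pi$ be the corresponding conditional expectation. The space $\mathcal H_r^m$ is finite dimensional, so by martingale convergence a fine enough partition has $\|\Pi h_\xi\|_p^2\ge\Gamma$ for all $\xi$.

Let $k\ge n_0$ be arbitrary, and put $n=k+j-1$. Define $T:\mathcal H_r^m\to\mathbb R^n$ by listing the averages of a function over the cells, multiplying them by $n_0^{-1/p}$, and padding with zeros. Then $\|Tu\|_p=\|\Pi u\|_p$. Set

$$A:=(TT^*+\eta I)^{-1},\qquad\eta:=\varepsilon C_{r-1}.$$

Since $T^*AT\preceq I$, we have

$$\langle ATh_\xi,Th_\xi\rangle\le1\qquad\text{and}\qquad\|Th_\xi\|_p^2\ge\Gamma.\tag{12}$$

**Bounding $\mathrm{Opt}_{p,k}(A)$.** Let $f$ be a $k$-family in $B_p^n$. Write the points of $S^n\subseteq\mathbb R^k\times\mathbb R^j$ as $(a\theta,b\xi)$ with $a,b\ge0$. The map

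$$(a\theta,b\xi)\mapsto af(\theta)-bTh_\xi\in\mathbb R^n$$

is odd and continuous, so it has a zero. At this zero $a\ne0$, because $Th_\xi\ne0$. Thus some $f(\theta)$ is a multiple of some $Th_\xi$, and (12) gives $\mathrm{Opt}_{p,k}(A)\le1/\Gamma$.

**Bounding $\mathrm{Diag}_{p,k}(A)$.** Let $d\ge0$, and let $w$ be the function equal to $n_0^{1/q}d_i$ on the $i$'th cell. Then $\|w\|_q\le\|d\|_q$, and

$$\langle D_dTu,Tu\rangle=\mathbb E[w(\Pi u)^2]\le\mathbb E[wu^2].$$

Lemma 5.2 therefore gives $\lambda_j^+(T^*D_dT)\le(1+\varepsilon)C_{r-1}\|d\|_q$.

Now assume that $n_+(A-D_d)<k$. Then $\langle Ax,x\rangle\le\langle D_dx,x\rangle$ on a subspace of dimension $n-k+1=j$. Hence

$$1\le\lambda_j^+\big(A^{-1/2}D_dA^{-1/2}\big)=\lambda_j^+\big(D_d^{1/2}TT^*D_d^{1/2}+\eta D_d\big)\le(1+2\varepsilon)C_{r-1}\|d\|_q.$$

Combining the two bounds, we get

$$\frac{\mathrm{Diag}_{p,k}(A)}{\mathrm{Opt}_{p,k}(A)}\ge\frac{p-1-\varepsilon}{1+2\varepsilon}.\tag{13}$$

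### 5.3 Passing to a zero diagonal

We replicate coordinates, as in [12].

**Lemma 5.3.** *Let $A\succeq0$ be an $n\times n$ matrix, let $M\in\mathbb N$, and put $\rho=\|\mathrm{dg}(A)\|_q/M$. There is a symmetric $nM\times nM$ matrix $A'$ with zero diagonal such that for all $k\le n$,*

$$\mathrm{Opt}_{p,k}(A)-\rho\le\mathrm{Opt}_{p,k}(A')\le\mathrm{Opt}_{p,k}(A)\qquad\text{and}\qquad\mathrm{Diag}_{p,k}(A')\ge\mathrm{Diag}_{p,k}(A)-\rho.$$

*Proof.* Define $P:\mathbb R^{nM}\to\mathbb R^n$ and $J:\mathbb R^n\to\mathbb R^{nM}$ by

$$(Px)_i=M^{1/p-1}\sum_{a=1}^Mx_{i,a},\qquad(Jy)_{i,a}=M^{-1/p}y_i.$$

Both are contractions in $\ell_p$, and $PJ=I$. The vector $e=\mathrm{dg}(P^TAP)$ has entries $M^{2/p-2}a_{ii}\ge0$, so $\|e\|_q=\rho$. Put $A'=P^TAP-D_e$. Composing $k$-families with $J$ and with $P$ gives the first two inequalities.

Suppose that $d\ge0$ and $n_+(A'-D_d)<k$. Then $J^T(A'-D_d)J=A-J^TD_{d+e}J$ also has fewer than $k$ positive eigenvalues. The matrix $J^TD_{d+e}J$ is diagonal and nonnegative. By Hölder's inequality its diagonal has $\ell_q$ norm at most $\|d\|_q+\rho$. □

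Apply Lemma 5.3 with large $M$ to the matrix in (13). Since $\varepsilon$ was arbitrary, this concludes the proof of Theorem 1.1.

**Remark 5.4.** If $A$ is positive definite, the Borsuk–Ulam theorem gives

$$\mathrm{Opt}_{p,n}(A)=\min_{\|x\|_p=1}\langle Ax,x\rangle=\|A^{-1/2}\|_{2\to p}^{-2}.$$

Given a nonzero matrix $T=(t_{ij})$, take $A=(TT^T+\eta I)^{-1}$ with $\eta=\max t_{ij}^2$. Then $1/\mathrm{Opt}_{p,n}(A)$ lies between $\|T\|_{2\to p}^2$ and $2\|T\|_{2\to p}^2$. Since $a_{ii}\le1/\eta$, Lemma 5.3 with polynomially large $M$ removes the diagonal at the cost of another factor $2$.

Under the exponential time hypothesis, the $2\to4$ norm has no polynomial time constant factor approximation [2]. Hence the same holds for $\mathrm{Opt}_{4,k}$ when $k$ is part of the input.

## 6 Discussion and open problems

- Is the hardness threshold of $\mathrm{Opt}_{p,k}$ exactly $\gamma_p^2$ for all fixed $p$ and $k$? By Theorem 1.1, for large $k$ this would require an algorithm that goes beyond (2).

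- Let $K_{p,k}$ be the best constant in (3). We showed that $K_{p,k}\le\gamma_p^2+k-1$ and that $K_{p,k}\to p-1$ as $k\to\infty$. What is the least $k$ with $K_{p,k}>\gamma_p^2$?

- Our algorithms estimate the value of (1), but they do not output a $k$-family. Can one efficiently construct a circuit that evaluates a nearly optimal family?

- For a general normed space, replace $D_d$ in (2) by a positive semidefinite form, and $\|d\|_q$ by the maximum of that form on the unit ball. Suppose that an inequality like (3), with a constant independent of $k$, holds on all finite dimensional subspaces of a Banach space. Must the space have an equivalent 2-smooth norm, or is type 2 enough?

## References

[1] A. Bahri and P.-L. Lions. Morse index of some min-max critical points. I. Application to multiplicity results. *Comm. Pure Appl. Math.*, 41:1027–1037, 1988.

[2] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

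[3] V. Bhattiprolu, E. Lee, and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In *STOC*, 2021.

[4] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63:469–478, 1989.

[5] P. Drábek and S. Robinson. Resonance problems for the $p$-Laplacian. *J. Funct. Anal.*, 169:189–200, 1999.

[6] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13:178–215, 2003.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric algorithms and combinatorial optimization*. Springer, second edition, 1993.

[8] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12(1), 2016.

[9] M. Hirsch. *Differential topology*. Springer, 1976.

[10] M. Karpukhin and D. Stern. Min-max harmonic maps and a new characterization of conformal eigenvalues. *J. Eur. Math. Soc.*, 26, 2024.

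[11] S. Khot and A. Naor. Grothendieck-type inequalities in combinatorial optimization. *Comm. Pure Appl. Math.*, 65:992–1035, 2012.

[12] G. Kindler, A. Naor, and G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Math. Oper. Res.*, 35:267–283, 2010.

[13] T. C. Kwok, L. C. Lau, and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. In *FOCS*, 2022.

[14] A. Lazer and S. Solimini. Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. *Nonlinear Anal.*, 12:761–775, 1988.

[15] A. Naor and G. Schechtman. An approximation scheme for quadratic form maximization on convex bodies. Manuscript, 2009.

[16] Y. Nesterov. Global quadratic optimization via conic relaxation. CORE discussion paper, 1998.

[17] I. Nourdin and G. Peccati. *Normal approximations with Malliavin calculus*. Cambridge University Press, 2012.

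[18] M. Reed and B. Simon. *Methods of modern mathematical physics IV: Analysis of operators*. Academic Press, 1978.

[19] F. Tudisco and D. Zhang. Nonlinear spectral duality. arXiv:2209.06241, 2022.

[20] A. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.
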